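\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Pen}{\operatorname{Pen}}

\title{Optimal Estimation in the Popularity Adjusted Block Model\\ without Exhaustive Search}
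\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Popularity Adjusted Block Model (PABM) with $n$ nodes and $K$ communities, the probability
matrix has $nK$ parameters but rank up to $K^2$. Noroozi, Rimal and Pensky (2019) showed that a search over all
partitions of the nodes estimates it with mean squared error of order $K/n$. Singular value thresholding
guarantees only $K^2/n$. We show that the better rate does not require exhaustive search.
If the probabilities are at most $\tau\ge 1/n$ and $d=n\tau$, a deterministic algorithm attains the minimax rate
$\min(\tau K/n,\tau^2)$, with an absolute constant, in $(2d)^{O(K^4)}n^{O(1)}$ operations.
This is polynomial time for every fixed $K$, and also for slowly growing $K$ in sparse networks.
Nothing is assumed about community sizes, separation or singular values, popularities may vanish, and
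degrees may be bounded. The error adapts to unknown $K$ and $\tau$. The estimator is itself a PABM,
so it also yields a bound on the clustering error.

\vspace{2mm}\noindent
{\bf AMS Subject Classification}: Primary: 62H30, 62C20. Secondary: 05C80, 90C22.
\end{abstract}

\section{Introduction}\label{sec:intro}

Block models are the standard description of networks whose nodes fall into communities; see \cite{Abbe} for a survey.
We observe the symmetric adjacency matrix $A$ of a graph on $n\ge2$ nodes. The entries
$A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The diagonal of $A$ may be zero or random,
since we use only that $A_{ii}\in\{0,1\}$.
Node $i$ carries a label $c_i\in\{1,\dots,K\}$. In the Stochastic Block Model (SBM), $P_{ij}$ is a function of
$(c_i,c_j)$. The degree corrected model multiplies this function by one weight for each endpoint.
The Popularity Adjusted Block Model (PABM) of Sengupta and Chen \cite{SC} gives each node a separate weight
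for each community:
\begin{equation}\label{eq:pabm}
P_{ij}=\tau\,V_{i,c_j}V_{j,c_i},\qquad V\in[0,1]^{n\times K}.
\end{equation}
Here $\tau\le1$ is the sparsity level, and $d=n\tau$ bounds the expected degrees.

Noroozi, Rimal and Pensky \cite{NRP} observed that $P$ consists of $K^2$ blocks of rank one, and fitted
such matrices by penalized least squares. Their main theorem allows $K$ to be unknown and gives
\begin{equation}\label{eq:old}
\EE\|\hat P-P\|_F^2\le C\,(nK+K^2\ln n+n\ln K).
\end{equation}
For known $K$, and under lower bounds on $\tau$ and on the community sizes, they improve the right side to
$C(\tau nK+K^2+n\ln K)$. In \cite{NRP2} they refine \eqref{eq:old} for matrices $V$ with many zeros.
These estimators minimize over all $K^n$ labelings. Sparse subspace clustering is proposed in \cite{NRP}
as a tractable substitute, and its accuracy on Bernoulli data is left open there.

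Tractable methods with guarantees are of two kinds. The first kind uses only that $P$ has rank at most $K^2$.
Singular value thresholding \cite{Chatterjee,Xu} then has squared error $O(\tau nK^2)$ when $d\gtrsim\ln n$,
and regularization \cite{LLV17} extends spectral bounds to smaller degrees. This guarantee is worse than $\tau nK$ by
a factor of $K$, and it is void unless $d$ exceeds $K^2$. The second kind aims at the labels
\cite{KTT,BTS,YLLX}; see also \cite{DLGT} for optimal misclassification rates. That line of work needs conditions
which make the communities distinguishable. No such conditions appear in \eqref{eq:old}.

One might expect the lost factor to be the price of tractability. In the SBM, thresholding
loses a factor $K/\ln K$ against the minimax rate \cite{Xu,KTV}, and low-degree lower bounds indicate that
a loss of this kind is unavoidable \cite{LG}.

We show that, for fixed $K$, the PABM has no such gap. Theorem~\ref{th:main} gives a deterministic estimator with
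\[
\EE\|\hat P-P\|_F^2\le C\min(\tau nK,\ \tau^2n^2),\qquad\text{computed in }(2d)^{CK^4}n^{C}\text{ operations},
\]
for every matrix \eqref{eq:pabm} with $d\ge1$. The constant $C$ is absolute. The error is at most of the order of both
bounds of \cite{NRP}, and it is minimax optimal. If computation is ignored, this rate is what one expects
from the least squares theory of \cite{KTV,GLMZ}, and our contribution is the algorithm that attains it.
We know of no earlier method that attains even \eqref{eq:old} on the whole model in polynomial time for each fixed $K$.

The algorithm does not try to identify the true communities, which may be impossible. It has two stages.
The popularity of node $i$ in community $\cN_l$ is $\sum_{j\in\cN_l}P_{ij}$, and these $nK$ numbers
determine $P$ once the labels are given \cite{SC}. The first stage computes a short list that contains a good estimate of the
popularity vector of \emph{every} set of nodes. Accuracy is measured in Hellinger distance, which accounts for the
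small variance of small probabilities. After $K$ vectors from the list are chosen, only the labels remain unknown.
The second stage fits them by semidefinite programs. We control these relaxations by representing each
feasible point as the mean of a Gaussian quadratic form. This form lies in a family with only $O(nK)$ parameters, so the
relaxation overfits far less than a general matrix of rank $K^2$.

Several tools are borrowed. Enumerating a few linear statistics of a low rank matrix goes back to
Frieze and Kannan \cite{FK}. Low dimensional projections of the cube were used for community detection in \cite{LLV16},
and guessing few parameters is central to weighted low rank approximation \cite{RSW}.
Our diagonal rescaling is a form of Grothendieck--Pietsch factorization, which was made algorithmic in \cite{Tropp}
and applied to sparse graphs in \cite{LLV17}; see also \cite{GV}. Replacing a semidefinite solution by a Gaussian vector with the
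same second moments is a standard rounding device \cite{BKS}. The concentration lemma combines
symmetrization as in \cite{Panchenko,LRS} with Warren's count of sign patterns \cite{Warren}. Related covering
bounds for polynomial images are given in \cite{ZK}.

Section~\ref{sec:est} defines the estimator and bounds its estimation and clustering errors.
Section~\ref{sec:cand} describes the two stages. Section~\ref{sec:proofs} contains the proofs.

\section{Estimation and clustering}\label{sec:est}

\subsection{Notation}

We write $[K]=\{1,\dots,K\}$, and $1_S$ for the indicator vector of a set $S$. The norms $\|\cdot\|$, $\|\cdot\|_1$,
$\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ have their usual meaning, and $\langle X,Y\rangle=\Tr(X^TY)$.
Powers, roots, ratios, minima and inequalities of vectors and matrices are entrywise, and $0/0=0$.
The diagonal matrix with diagonal $\phi$ is $D_\phi$. The letter $C$ denotes absolute constants that may change from line to line.
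The absolute constants $C_1,\dots,C_4$, $H$ and $\tilde H$ are fixed in the proofs.

For nonnegative vectors $x,y$, let
\[
h(x,y)=\|\sqrt x-\sqrt y\|,\qquad \chi(x,y)=\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}.
\]
Then $h^2\le\chi$ and $h^2(x,y)\le\|x-y\|_1$. Since $x_i\le2y_i+2(\sqrt{x_i}-\sqrt{y_i})^2$, we also have
\begin{equation}\label{eq:hell}
\sum_i(x_i-2y_i)_+\le2h^2(x,y),\qquad \alpha^Tx\le2\alpha^Ty+2h^2(x,y)\quad\text{for }0\le\alpha\le1 .
\end{equation}

Let $\cP(K,\tau)$ be the set of matrices \eqref{eq:pabm}. Empty communities are allowed.
Every PABM matrix with $K$ communities and entries at most $\tau$ belongs to this set, because the two factors of
each block can be rescaled to have the same maximum. Let $\cT$ be the set of numbers $2^{-j}\in[1/n,1]$ with $j$ an integer.
Stars mark true quantities. We assume that $P_*\in\cP(K_*,\tau_*)$ with $\tau_*\in\cT$, and put $\Xi=A-P_*$.
This loses no generality, since one can always take $\tau_*\le2\max(\max_{i,j}(P_*)_{ij},1/n)$.

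\subsection{Optimization procedure}

The procedure takes upper bounds $\bar K\le n$ and $\bar\tau\in\cT$ for $K_*$ and $\tau_*$. The choice $\bar\tau=1$ is always valid.
For each pair $K\le\bar K$, $\tau\in\cT$ with $\tau\le\bar\tau$ and $K<n\tau$, Section~\ref{sec:cand}
produces \emph{candidates} in $\cP(K,\tau)$, together with their labels. We tag them with $(K,\tau)$.
We add the zero matrix, tagged with $(1,\min\cT)$. The estimator is
\begin{equation}\label{eq:select}
(\hat P,\hat K,\hat\tau)\in\operatorname*{argmin}_{\text{candidates }(P,K,\tau)}
\big\{\|A-P\|_F^2+\Pen(K,\tau)\big\},
\end{equation}
and $\hat c$ is the labeling that comes with $\hat P$.

\subsection{The penalty and the estimation errors}

We take $\Pen(K,\tau)=H\,\tau nK$.

\begin{thm}\label{th:main}
Let $P_*\in\cP(K_*,\tau_*)$ with $K_*\le\bar K$ and $\tau_*\le\bar\tau$.
The estimator \eqref{eq:select} is computed in at most $(2n\bar\tau)^{C\bar K^4}n^C$ operations, and
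\begin{equation}\label{eq:main}
\PP\Big\{n^{-2}\|\hat P-P_*\|_F^2\le\tilde H\min\Big(\frac{\tau_*K_*}{n},\,\tau_*^2\Big)\Big\}\ge1-e^{-n},
\end{equation}
\begin{equation}\label{eq:mainE}
n^{-2}\,\EE\|\hat P-P_*\|_F^2\le(\tilde H+1)\min\Big(\frac{\tau_*K_*}{n},\,\tau_*^2\Big).
\end{equation}
\end{thm}

The bounds $\bar K$ and $\bar\tau$ affect the running time but not the error bound.
For fixed $\bar K$ the time is polynomial at every density. It is polynomial with an absolute exponent
whenever $\bar K^4\ln(2n\bar\tau)\le\ln n$. For polylogarithmic degrees, this allows $\bar K$ to grow like $(\ln n/\ln\ln n)^{1/4}$.
For $\bar K=n^\gamma$ with $\gamma<1/4$, the time is subexponential, and the gain over the spectral bound is a power of $n$.
Finally, the error relative to $\tau_*^2$ is $O(K_*/(n\tau_*))$. It is therefore small as soon as $n\tau_*$
is a large constant multiple of $K_*$, with no logarithmic factor.

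\begin{rem}[Optimality]
For $n\ge2K$ the rate cannot be improved on $\cP(K,\tau)$, by the following standard argument.
Take $K$ communities of size $2m$, where $m=\lfloor n/(2K)\rfloor$, isolate the other nodes, and use \eqref{eq:pabm} with $\tau/2$ in place of $\tau$.
In each community, let $m$ anchor nodes have $V_{il}=1$ for all $l$. Let the others have $V_{il}=1/2+\epsilon\omega_{il}$,
where $\omega_{il}\in\{0,1\}$ and $\epsilon^2=\min(1,1/(\tau m))/4$.
Flipping one of the $mK^2$ bits changes at most $2m$ edge probabilities, and costs $Cm\tau\epsilon^2\le C$ in Kullback--Leibler divergence.
The $m$ entries that join $i$ to the anchors of community $l$ depend on $\omega_{il}$ alone, and move by $\tau\epsilon/2$.
Assouad's lemma \cite[Section~2.7]{Tsybakov} bounds the risk below by a multiple of
$m^2K^2\tau^2\epsilon^2\asymp\min(\tau nK,\tau^2n^2)$.
\end{rem}

\begin{rem}[Limitations]
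The running time is not polynomial in $n$ and $K$ jointly, and the algorithm is not meant for practical use.
We do not know the best possible dependence on $K$. Also, \eqref{eq:main} is proved at confidence level $1-e^{-n}$,
whereas \cite{NRP} reach every level $1-3e^{-t}$ at the cost of a term $Ct/n^2$.
\end{rem}

\subsection{The clustering errors}

For $c\in[K_*]^n$, let $\Err(c,c_*)$ be the proportion of misclassified nodes, minimized over permutations of the labels.
Let $P_*^{(k,l)}(c)$ be the blocks of $P_*$ induced by $c$.

\begin{cor}\label{cor:clust}
In Theorem~\ref{th:main}, take $\bar K=K_*$. Suppose that every $c\in[K_*]^n$ with $\Err(c,c_*)\ge\rho$ satisfies
\begin{equation}\label{eq:sep}
\|P_*\|_F^2-\sum_{k,l}\|P_*^{(k,l)}(c)\|_{op}^2>\tilde H\,\tau_*nK_* .
\end{equation}
Then $\Err(\hat c,c_*)<\rho$ with probability at least $1-e^{-n}$.
\end{cor}

Theorem~3 of \cite{NRP} has a conclusion of this type for the exhaustive search. Its condition multiplies the sum in \eqref{eq:sep}
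by $1+\alpha$, and has right side of order $\alpha^{-1}(nK_*+K_*^2\ln n)$ for some $\alpha\in(0,1/2)$.

\section{Construction of the candidates}\label{sec:cand}

Fix $K$ and $\tau$ with $K<d=n\tau$, and put $R=K^2$ and $\kappa=\tau nK>1$.
A run for this pair is abandoned if it exceeds $(2d)^{CK^4}n^C$ operations or cannot continue.
The running time is thus bounded for every input, and only the run with the true pair needs to be analyzed.

\medskip\noindent
{\bf Convention.} All statements of this section concern the pair $(K,\tau)=(K_*,\tau_*)$, and hold on an event $\Omega$
with $\PP(\Omega)\ge1-e^{-n}$. This event is defined in Section~\ref{sec:event}.

\begin{thm}\label{th:cand}
The run ends within $(2d)^{CK^4}n^C$ operations. It returns a candidate $P'\in\cP(K,\tau)$ with
$\|P'-P_*\|_F^2\le C\kappa$.
\end{thm}

If $n\le K^3$, we return all matrices \eqref{eq:pabm} in which the entries of $V$ are multiples of $1/\lceil d\rceil$.
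In the rest of this section, $n>K^3$.

\subsection{A list of popularity vectors}\label{sec:list}

Let $\cZ=\{Ab:b\in[0,1]^n\}$. This set contains the empirical popularity vector $A1_S$ of every set $S$ of nodes.
We compute a net of $\cZ$ from coarse to fine scales. The following lemma refines one ball of the current net.

\begin{lem}\label{lem:refine}
Given $x\in\cZ$ and $\delta\ge n$, one can compute in $(2d)^{CK^2}n^C$ operations a finite subset of $\cZ$ with the following property.
Every $y\in\cZ$ with $h^2(y,x)\le\delta$ satisfies $h^2(y,y')\le C\sqrt{n\delta}$ for some $y'$ in this subset.
\end{lem}

Start with $\cL=\{0\}$ and $\delta=N_A$, where $N_A=n+\sum_{i,j}A_{ij}$. While $\delta\ge C_3n$, do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:refine} to each $x\in\cL$, and pool the outputs.
\item Replace $\cL$ by a maximal subset of the pool whose distinct points satisfy $h^2>\delta/16$.
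\item Replace $\delta$ by $\delta/4$.
\end{enumerate}
At the end, replace each $x\in\cL$ by $\lfloor\sqrt x\rfloor^2$.

\begin{lem}\label{lem:list}
This takes $(2d)^{CK^2}n^C$ operations, and $|\cL|\le(3d)^R$. For every $S\subset[n]$, some $x\in\cL$
satisfies $h^2(x,P_*1_S)\le Cn$.
\end{lem}

\subsection{From popularities to tables}

A \emph{table} is an array $W\in[0,1]^{n\times K\times K}$. Its entry $W_{ikl}$ is the value that we would give to $V_{il}$ if node $i$ had label $k$.
Put
\[
f_{ij}(k,l)=\tau W_{ikl}W_{jlk},\qquad P(W,c)_{ij}=f_{ij}(c_i,c_j).
\]
Then $P(W,c)\in\cP(K,\tau)$ for each labeling $c$. Let $\cW$ consist of the tables
\begin{equation}\label{eq:table}
W_{ikl}=\min\big(1,\;x^{(l)}_i/\omega_{kl}\big),
\end{equation}
where $x^{(1)},\dots,x^{(K)}\in\cL$, and each $\omega_{kl}$ is either $\infty$ or a positive multiple of $1/(Kd)$ not exceeding $2d$.
Thus $|\cW|\le(2d)^{CK^3}$.

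\begin{lem}\label{lem:table}
Some $\bar W\in\cW$ is such that $\bar P=P(\bar W,c_*)$ satisfies $\|\bar P-P_*\|_F^2\le C\kappa$.
\end{lem}

\subsection{Fitting the labels}\label{sec:sdp}

Let $\pi=(\pi_{ik})$ assign to each node a probability distribution $\pi_i$ on $[K]$. For a table $W$ and a matrix $Q$, define
\[
S_W(\pi,Q)=\sum_{i,j}\sum_{k,l}\pi_{ik}\pi_{jl}\big(f_{ij}(k,l)-Q_{ij}\big)^2 .
\]
This function is not convex in $\pi$, but for $Q$ of low rank it depends on few linear statistics.
Suppose that $Q=\sum_{s\le R}\lambda_sq_sq_s^T$, with orthonormal $q_s$ and $|\lambda_s|\le d$. Then
\begin{equation}\label{eq:poly}
S_W(\pi,Q)=\sum_{k,l}m_{kl}m_{lk}-2\sum_{k,l,s}\lambda_sy_{kls}y_{lks}+\|Q\|_F^2,
\end{equation}
where the $K^2+K^4$ statistics
\[
m_{kl}=\tau\sum_i\pi_{ik}W_{ikl}^2,\qquad y_{kls}=\sqrt\tau\sum_i\pi_{ik}W_{ikl}\,(q_s)_i
\]
lie in $[-d,d]$. Take a grid of step $\epsilon=1/(24K^4d^2)$ in this cube. A \emph{box} is the $\ell_\infty$ ball of radius $2\epsilon$ around a
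grid point. There are $(2d)^{O(K^4)}$ boxes, because $K<d$. On a box, the gradient of the polynomial \eqref{eq:poly}
has $\ell_1$ norm at most $12K^4d^2$. Hence the polynomial differs from its value at the center by at most $1$.
Call a box \emph{admissible for $(Q,\delta)$} if the value at its center is at most $5\delta$.

Consider symmetric $nK\times nK$ matrices $X$, with $K\times K$ blocks $X^{ij}$, such that
\begin{equation}\label{eq:sdp}
X\text{ is positive semidefinite},\qquad X^{ij}_{kl}\ge0,\qquad \sum_{k,l}X^{ij}_{kl}=1,\qquad X^{ii}=\diag(\pi_i).
\end{equation}
Define $T_{ij}=\sum_{k,l}X^{ij}_{kl}f_{ij}(k,l)$. The matrix $T$ is symmetric, with entries in $[0,\tau]$.

One \emph{update} of $Q$ at level $\delta$ is as follows. For each $W\in\cW$ and each admissible box, minimize $\|A-T\|_F^2$,
to within $1$, subject to \eqref{eq:sdp} and to the statistics of $\pi$ lying in the box. This is a convex program.
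Keep the best $T$ found, and let $Q'$ be its best approximation of rank at most $R$.
Since $\|T\|_F\le d$, the matrix $Q'$ again has the form required in \eqref{eq:poly}.

\begin{lem}\label{lem:update}
If $\delta\ge C_4\kappa$ and $\|Q-P_*\|_F^2\le\delta$, then one of these programs is feasible, and $\|Q'-P_*\|_F^2\le\delta/2$.
\end{lem}

Start with $Q=0$ and $\delta=\max(d^2,C_4\kappa)$. While $\delta\ge2C_4\kappa$, update $Q$ and halve $\delta$.
Then use linear programming to find $W\in\cW$ and $\pi$ whose statistics lie in an admissible box.
Regard the labels as independent with $c_i\sim\pi_i$. Fix them one at a time, each time minimizing the conditional expectation of
$\|P(W,c)-Q\|_F^2$. Return $P(W,c)$.

\begin{rem}[Numerical accuracy]
We count arithmetic operations, and use standard polynomial time routines for singular value decompositions
and convex programs \cite{GLS}. Inverse polynomial accuracy is enough throughout.
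In particular, Lemma~\ref{lem:update} compares the computed $T$ with a single feasible point, given by the true labels,
whose statistics are at distance at least $\epsilon$ from the boundary of their box. Mix this point slightly with the second moment
matrix of independent uniform labels. The mixture is the center of a feasible ball of inverse polynomial radius
in the affine hull of \eqref{eq:sdp}, which is what the ellipsoid method requires.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{The event $\Omega$}\label{sec:event}

Say that a set $\cF$ of $n\times n$ matrices has \emph{complexity} $D\ge n$ if it is a union of $M$ images
of polynomial maps of degree at most two on $\RR^p$, where $p\ge1$ and $p+\ln M\le D$.
The symbol $\bE$ denotes expectation over auxiliary randomness, with $A$ held fixed. The next lemma is proved in Section~\ref{sec:supp}.

\begin{lem}\label{lem:noise}
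Let $\cF$ be a nonrandom set of complexity $D$. With probability at least $1-4e^{-6n}$, the following holds simultaneously for all
random elements $Y$ of $\cF$ with finite fourth moments, whose law may depend on $A$. First,
\begin{equation}\label{eq:n1}
|\langle\Xi,\bE Y\rangle|\le C\sqrt{D\,\langle A+P_*,\bE Y^2\rangle}.
\end{equation}
Second, if $\bE Y_{ij}^4\le B^2\,\bE Y_{ij}^2$ for all $i,j$ and some $B>0$, then
\begin{equation}\label{eq:n2}
|\langle\Xi,\bE Y\rangle|\le C\sqrt{D\,\langle P_*,\bE Y^2\rangle}+CBD .
\end{equation}
\end{lem}

Let $\Omega$ be the event that Lemma~\ref{lem:noise} holds for all of the following sets.

\smallskip\noindent
(F1) The matrices $ab^T$ with $a,b\in\RR^n$. The complexity is $2n$.

For $b\in[0,1]^n$, put $x=Ab$, $y=P_*b$ and $a=(x-y)/(x+y)$. Since $b^2\le b$, inequality \eqref{eq:n1} gives
$\chi(x,y)=a^T\Xi b\le C\sqrt{n\chi(x,y)}$. Hence
\begin{equation}\label{eq:C1}
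h^2(Ab,P_*b)\le C_1n\qquad\text{for all }b\in[0,1]^n .
\end{equation}
By \eqref{eq:hell}, it follows that $N_A\le Cn^2\tau_*$.

\smallskip\noindent
(F2) For each $K\le n$ and $\tau\in\cT$, the matrices $P-\min(P_*,\tau)$, where $P$ is given by \eqref{eq:pabm} with
any labeling and any real $V$. The complexity is $2nK$.

\smallskip\noindent
(F3) The at most $n$ matrices $(P_*-\tau)_+$, $\tau\in\cT$. The complexity is $n$.

\smallskip\noindent
(F4) This set is needed only when $(K,\tau)=(K_*,\tau_*)$ satisfies $K<d$ and $K^3<n$. It consists of the matrices
\begin{equation}\label{eq:Y}
Y_{ij}=\sum_{k,l}g_{ik}g_{jl}\big(f_{ij}(k,l)-(P_*)_{ij}\big),\qquad g\in\RR^{n\times K}.
\end{equation}
Here $f$ comes from any table \eqref{eq:table} in which the list $\cL$ is replaced by the nonrandom set
\[
\cX=\big\{x\ge0:\ \sqrt x\in\mathbb Z^n,\ \ h(x,P_*b)\le(\sqrt{C_1}+1)\sqrt n\ \text{ for some }b\in[0,1]^n\big\}.
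\]
By \eqref{eq:C1} and the final rounding of the list, $\cL\subset\cX$. So (F4) covers every table in $\cW$.

We check that (F4) has complexity $CnK$. The vectors $P_*b$ lie in the $\ell_\infty$ ball of radius $d$ of a subspace of dimension at most $R$.
Also, $h^2(x,y)\le n\|x-y\|_\infty$. By comparing volumes in the subspace,
\begin{equation}\label{eq:pack}
\text{at most }(3d)^R\text{ of the vectors }P_*b\text{ have pairwise distances }h>\sqrt n .
\end{equation}
Thus $\{\sqrt x:x\in\cX\}$ is covered by $(3d)^R$ Euclidean balls of radius $C\sqrt n$. By volume again, each ball contains at most $e^{Cn}$
integer points. As $K^3<n$, we get $\ln|\cX|\le Cn+K^2\ln(3n)\le Cn$. The numbers $\omega_{kl}$ add at most $CK^2\ln n\le Cn$ to the logarithm of the number of tables.
There are therefore at most $e^{CnK}$ tables, and $g$ has $nK$ coordinates, as claimed.

There are at most $n^2+3$ sets in all, so $\PP(\Omega)\ge1-4(n^2+3)e^{-6n}\ge1-e^{-n}$. Until Section~\ref{sec:supp} we work on $\Omega$.

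\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:clust}}

{\bf Overview.} We show that the penalty dominates the random error of every candidate, whatever its tag.
We then compare $\hat P$ with the candidate supplied by Theorem~\ref{th:cand}.

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}.}
Let $P\in\cP(K,\tau)$. Write $P-P_*=Y_1-Y_2$, where $Y_1=P-\min(P_*,\tau)$ and $Y_2=(P_*-\tau)_+$. Entrywise,
\[
|Y_1|\le\tau,\qquad |Y_2|\le\tau_*,\qquad P_*Y_1^2\le\tau(P-P_*)^2,\qquad P_*Y_2^2\le\tau_*(P-P_*)^2 .
\]
Only the third inequality needs comment, at entries where $P_*>\tau$. There, with $z=\tau-P\in[0,\tau]$ and $w=P_*-\tau$, it reads
$(\tau+w)z^2\le\tau(z+w)^2$, which holds because $wz^2\le\tau wz$.
Apply \eqref{eq:n2} to $Y_1$ in (F2) and to $Y_2$ in (F3). For a large enough $H$, this gives
\[
2|\langle\Xi,P-P_*\rangle|\le\tfrac12\|P-P_*\|_F^2+H(\tau nK+\tau_*n).
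\]
For any candidate $(P',K',\tau')$, the definition \eqref{eq:select} yields
\[
\|\hat P-P_*\|_F^2\le\|P'-P_*\|_F^2+2\langle\Xi,\hat P-P_*\rangle-2\langle\Xi,P'-P_*\rangle+H\tau'nK'-H\hat\tau n\hat K .
\]
Combining the last two displays, we obtain
\[
\|\hat P-P_*\|_F^2\le3\|P'-P_*\|_F^2+4H(\tau'nK'+\tau_*n).
\]
If $K_*<n\tau_*$, take the candidate of Theorem~\ref{th:cand}. The right side is then at most $C\tau_*nK_*$.
Otherwise take $P'=0$, for which $\tau'nK'\le2$. The right side is then at most $C(n\tau_*)^2$, because $n\tau_*\ge1$.
This proves \eqref{eq:main}. Outside $\Omega$ the squared error is at most $n^2$, and
$n^2e^{-n}\le1\le\min(\tau_*nK_*,\tau_*^2n^2)$. This proves \eqref{eq:mainE}.
The bound on the time follows by summing over the at most $n^2$ runs. \qed

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:clust}.}
The blocks of $\hat P$ under $\hat c$ have rank at most one. By the Eckart--Young theorem, the left side of \eqref{eq:sep} at $c=\hat c$
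is at most $\|\hat P-P_*\|_F^2$. On $\Omega$ this is at most $\tilde H\tau_*nK_*$, so $\hat c$ violates \eqref{eq:sep}. \qed

\subsection{Proof of Theorem~\ref{th:cand}}

If $n\le K^3$, there are at most $K^n(d+2)^{nK}\le(2d)^{CK^4}$ candidates. Rounding the true $V$ to the grid changes each entry of $P_*$
by at most $2\tau/d=2/n$. One candidate thus has squared error at most $4$.

Let $n>K^3$. Initially $\|Q-P_*\|_F^2\le d^2\le\delta$, and Lemma~\ref{lem:update} preserves this bound by $\delta$.
After $O(\ln(2d))$ updates, $C_4\kappa\le\delta<2C_4\kappa$. By the same lemma, a pair $(W,\pi)$ with statistics in an admissible box
exists, and any such pair has $S_W(\pi,Q)\le6\delta$.

Draw $c_i\sim\pi_i$ independently. The off-diagonal terms of $\bE\|P(W,c)-Q\|_F^2$ equal those of $S_W(\pi,Q)$.
Since $0\le f_{ii}\le\tau$, each diagonal term is at most $2\tau^2$ plus twice the corresponding term of $S_W(\pi,Q)$. Therefore
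\[
\bE\|P(W,c)-Q\|_F^2\le12\delta+2n\tau^2\le C\kappa .
\]
Fixing the labels one at a time does not increase this expectation. The triangle inequality then gives $\|P(W,c)-P_*\|_F^2\le C\kappa$.
The list costs $(2d)^{CK^2}n^C$ operations by Lemma~\ref{lem:list}. Each later round solves one convex program of polynomial size
for each table and each box, that is, at most $(2d)^{CK^4}$ programs. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}

{\bf Overview.} We first show that some diagonal rescaling, adapted to the ball around $x$, makes the noise small in operator norm.
That rescaling depends on $P_*$. We then compute another one, under which $A$ has fewer than $2R$ large singular values,
and enumerate the corresponding coordinates.

\medskip\noindent
{\it Step 1: existence of a rescaling.} Consider the polytopes
\[
\cA=\{\alpha\in[0,1]^n:\alpha^Tx\le\delta\},\qquad
\cB=\Big\{\beta\in[0,1]^n:\sum_i\big((A\beta)_i-2x_i\big)_+\le2\delta\Big\}.
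\]
Both are closed under decreasing coordinates within $[0,1]^n$. Both contain the standard basis vectors, because $x_i\le n\le\delta$.
By \eqref{eq:hell}, $\cB$ contains every $b\in[0,1]^n$ with $h^2(Ab,x)\le\delta$.

For $\alpha\in\cA$ and $\beta\in\cB$ we have $\alpha^TA\beta\le4\delta$. By \eqref{eq:hell} and \eqref{eq:C1},
also $\alpha^TP_*\beta\le8\delta+2C_1n$. Let $(g,g')$ be a centered Gaussian vector in $\RR^{2n}$ with
$\bE g^2\le\alpha$ and $\bE g'^2\le\beta$. Then $\bE g_i^2g_j'^2\le3\alpha_i\beta_j$. So \eqref{eq:n1} for (F1) gives, with an absolute $C_2\ge1$,
\begin{equation}\label{eq:eta}
\bE\,g^T\Xi g'\le\eta,\qquad\text{where }\eta=C_2\sqrt{n\delta}.
\end{equation}

Maximize $2\bE\,g^T\Xi g'$ over the covariance matrix of $(g,g')$ and over $(\alpha,\beta)\in\cA\times\cB$, subject to
the $2n$ constraints $\bE g^2\le\alpha$ and $\bE g'^2\le\beta$. This is a convex program with value at most $2\eta$.
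The $2n$ constraints are strict at zero covariance and $\alpha=\beta=1_{[n]}/n$, so Lagrange multipliers $\phi^*,\psi^*\ge0$ exist. Put
\[
N(\phi,\psi)=\max_{\alpha\in\cA}\phi^T\alpha+\max_{\beta\in\cB}\psi^T\beta .
\]
The supremum of the Lagrangian is at most $2\eta$, and the covariance ranges over a cone. Hence $N(\phi^*,\psi^*)\le2\eta$ and
\begin{equation}\label{eq:dual}
2a^T\Xi b\le a^TD_{\phi^*}a+b^TD_{\psi^*}b\qquad\text{for all }a,b\in\RR^n .
\end{equation}

\medskip\noindent
{\it Step 2: computing a rescaling.} Let $w_i=\eta\,(1+\sum_jA_{ij})/N_A$, so that $\sum_iw_i=\eta$. We look for $(\phi,\psi)$ such that
\begin{equation}\label{eq:target}
\phi,\psi\ge w,\qquad N(\phi,\psi)\le6\eta,\qquad \sigma_{2R}(\tilde A)\le4,\qquad\text{where }\tilde A=D_\phi^{-1/2}AD_\psi^{-1/2}.
\end{equation}
Here $\sigma_s$ is the $s$-th largest singular value, and $2R\le n$ because $n>K^3$. Let
\[
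\cG=\{(\phi,\psi):\ w\le\phi-\phi^*\le2w,\ \ w\le\psi-\psi^*\le2w\}.
\]
Points of $\cG$ satisfy the first two conditions in \eqref{eq:target}, and so lie in $[0,6\eta]^{2n}$.
They also satisfy \eqref{eq:dual} in place of $(\phi^*,\psi^*)$. Moreover, $\cG$ contains a cube of side $\eta/(n^2+n)$.

We claim that any point violating \eqref{eq:target} can be separated from $\cG$ in polynomial time, without knowing $\cG$.
For the first two conditions this follows from linear programming. Suppose that they hold and that $\sigma_{2R}(\tilde A)>4$.
Let $U,U'\in\RR^{n\times2R}$ contain the leading left and right singular vectors of $\tilde A$, and put $G=D_\phi^{-1/2}U$ and $G'=D_\psi^{-1/2}U'$.
All $2R$ singular values of $G^TAG'$ exceed $4$, while $G^TP_*G'$ has rank at most $R$. By Weyl's inequality, $G^T\Xi G'$ has at least $R$
singular values above $4$. Thus $\Tr(G^T\Xi G'O)>4R$ for some orthogonal matrix $O$.
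Apply \eqref{eq:dual} to the columns of $G$ and $G'O$, and sum. Every $(\phi',\psi')\in\cG$ then satisfies
\[
\Tr(G^TD_{\phi'}G)+\Tr(G'^TD_{\psi'}G')>8R .
\]
The left side is a known linear function of $(\phi',\psi')$, and it equals $4R$ at $(\phi,\psi)$. This proves the claim.

Run the ellipsoid method with these cuts, starting from a ball around $[0,6\eta]^{2n}$. The ellipsoids always contain $\cG$, and each cut
multiplies the volume by at most $e^{-1/(4n+2)}$. So within $n^C$ steps, the center satisfies \eqref{eq:target}.

\medskip\noindent
{\it Step 3: enumeration.} An adjacency matrix normalized on both sides by the square roots of the degrees has operator norm at most one.
Since $\phi,\psi\ge w$ and $\eta\ge n$, it follows that $\|\tilde A\|_{op}\le N_A/\eta\le Cd$.
Let $U'$ contain the $2R$ leading right singular vectors of $\tilde A$, and put $F(b)=U'^TD_\psi^{1/2}b$.
For $b\in\cB$ we have $\|D_\psi^{1/2}b\|^2\le\psi^Tb\le6\eta$, so $F(b)\in[-\sqrt{6\eta},\sqrt{6\eta}]^{2R}$.
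Cover this cube by $(CdK)^{2R}$ cubes of side $\sqrt\eta/(dK)$. For each of them, use linear programming to find $b'\in\cB$
with $F(b')$ in it, if there is one, and output $Ab'$.

Let $y=Ab$ with $b\in[0,1]^n$ and $h^2(y,x)\le\delta$. Then $b\in\cB$. Let $y'=Ab'$ be the output for a cube containing $F(b)$. Then
\[
\|D_\phi^{-1/2}(y-y')\|=\|\tilde AD_\psi^{1/2}(b-b')\|\le\|\tilde A\|_{op}\|F(b)-F(b')\|+4\|D_\psi^{1/2}(b-b')\|\le C\sqrt\eta .
\]
Put $\chi=\chi(y,y')$ and $a=(y-y')/(y+y')$. By \eqref{eq:hell},
\[
\sum_ia_i^2x_i\le2\sum_ia_i^2y_i+2\delta\le2\chi+2\delta .
\]
Hence $a^2/(2+2\chi/\delta)\in\cA$, and $\sum_i\phi_ia_i^2\le12\eta(1+\chi/\delta)$. The Cauchy--Schwarz inequality gives
\[
\chi^2=\big(a^T(y-y')\big)^2\le C\eta^2(1+\chi/\delta).
\]
Therefore $h^2(y,y')\le\chi\le C(\eta+\eta^2/\delta)\le C\sqrt{n\delta}$. \qed

\subsection{Proof of Lemma~\ref{lem:list}}

We show by induction that, before the final rounding, $\cL\subset\cZ$, $|\cL|\le(3d)^R$, and each $y\in\cZ$ has $h^2(y,x)\le\delta$ for some $x\in\cL$.
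This holds at the start, since $h^2(y,0)\le N_A$.

Take $C_3\ge1$ so large that, for $\delta\ge C_3n$, the bound in Lemma~\ref{lem:refine} is at most $\delta/16$, and $\sqrt\delta/4\ge(2\sqrt{C_1}+1)\sqrt n$.
Each $y\in\cZ$ is then within distance $\sqrt\delta/4$ of the pool. By maximality, it is within $\sqrt\delta/2$ of the new list, as required.
Write the points of the new list as $Ab_1,Ab_2,\dots$. By \eqref{eq:C1}, the vectors $P_*b_1,P_*b_2,\dots$ have pairwise distances
greater than $\sqrt n$. So \eqref{eq:pack} bounds their number by $(3d)^R$.

There are $O(\ln(2d))$ rounds, which gives the running time. At the end $\delta<C_3n$, and the rounding moves each point by at most $\sqrt n$.
Applying the covering property to $A1_S$ and using \eqref{eq:C1} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:table}}

Let $\cN_1,\dots,\cN_K$ be the true communities, and let $\mu^{(l)}=P_*1_{\cN_l}$. By Lemma~\ref{lem:list}, choose $x^{(l)}\in\cL$ with
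$h^2(x^{(l)},\mu^{(l)})\le Cn$. Let $e_{kl}$ be the part of this squared distance contributed by the coordinates in $\cN_k$.
Then $\sum_{k,l}e_{kl}\le CnK$.

Fix $k,l$. The corresponding block of $P_*$ is $\tau uv^T$, where $u$ and $v$ have entries in $[0,1]$, and $u=v$ if $k=l$.
On $\cN_k$ we have $\mu^{(l)}=\tau\|v\|_1u$, and on $\cN_l$ we have $\mu^{(k)}=\tau\|u\|_1v$. Put $s=\tau\|u\|_1\|v\|_1$.

If $s\le e_{kl}+e_{lk}+n/K$, set $\omega_{kl}=\omega_{lk}=\infty$. The block is estimated by zero, with squared error at most
$\tau s\le\tau(e_{kl}+e_{lk}+n/K)$.

Otherwise, set $\omega_{kl}=\tau\|v\|_1$ and $\omega_{lk}=\tau\|u\|_1$ for the moment. Both lie in $[1/K,d]$, since $s>n/K$.
The table \eqref{eq:table} then estimates the block by $\tau\hat u\hat v^T$, where $\hat u=\min(1,x^{(l)}/\omega_{kl})$ on $\cN_k$ and
$\hat v=\min(1,x^{(k)}/\omega_{lk})$ on $\cN_l$. Truncation at $1$ does not increase the distance to $u$ or $v$, so
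\[
h^2(\hat u,u)\le\frac{e_{kl}}{\tau\|v\|_1}\le\|u\|_1,\qquad h^2(\hat v,v)\le\frac{e_{lk}}{\tau\|u\|_1}.
\]
In particular, $\|\hat u\|_1\le4\|u\|_1$ by \eqref{eq:hell}. For vectors with entries in $[0,1]$ we have
$\|\hat u-u\|^2\le4h^2(\hat u,u)$ and $\|v\|^2\le\|v\|_1$. Therefore
\[
\tau^2\|\hat u\hat v^T-uv^T\|_F^2\le2\tau^2\|\hat u-u\|^2\|v\|^2+2\tau^2\|\hat u\|^2\|\hat v-v\|^2\le8\tau e_{kl}+32\tau e_{lk}.
\]

Summing over all blocks bounds the squared error by $C\tau nK$. Finally, round each finite $\omega_{kl}$ up to a multiple of $1/(Kd)$.
This multiplies it by at most $1+1/d$, and so changes each entry of the table by at most $1/d$.
The matrix changes by at most $2\tau/d=2/n$ in each entry, hence by at most $2$ in Frobenius norm. \qed

\subsection{Proof of Lemma~\ref{lem:update}}

Take $C_4\ge1$ at least as large as the constant in Lemma~\ref{lem:table}. Let $z\in\{0,1\}^{nK}$ encode the true labels.
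With the table $\bar W$, the matrix $X=zz^T$ satisfies \eqref{eq:sdp} and gives $T=\bar P$. Moreover,
$S_{\bar W}(z,Q)=\|\bar P-Q\|_F^2\le4\delta$. The box centered at the grid point nearest to its statistics is therefore admissible,
and the corresponding program is feasible.

Now take any feasible point $(W,X)$ of any of the programs. Then $S_W(\pi,Q)\le6\delta$, and so
\begin{equation}\label{eq:local}
S_W(\pi,P_*)\le2S_W(\pi,Q)+2\|Q-P_*\|_F^2\le14\delta .
\end{equation}
Let $g$ be a centered Gaussian vector with covariance $X$, and define $Y$ by \eqref{eq:Y}. The blocks of $X$ sum to one, so $\bE Y=T-P_*$.

Fix $i,j$, and let $\Gamma$ be the $K\times K$ matrix with entries $f_{ij}(k,l)-(P_*)_{ij}$. Write $(g_{ik})_k=L_i\zeta$, where $\zeta$ is a standard
Gaussian vector and $L_iL_i^T=X^{ii}=\diag(\pi_i)$. Then $Y_{ij}=\zeta^TL_i^T\Gamma L_j\zeta$, so
\[
\operatorname{Var}Y_{ij}\le2\|L_i^T\Gamma L_j\|_F^2=2\sum_{k,l}\pi_{ik}\pi_{jl}\Gamma_{kl}^2 .
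\]
This holds for $i=j$ as well. Together with \eqref{eq:local} and $|\Gamma_{kl}|\le\tau$, it gives
\[
\bE Y_{ij}^2\le3\tau^2,\qquad \langle P_*,\bE Y^2\rangle\le\tau\big(\|T-P_*\|_F^2+28\delta\big).
\]
A polynomial $Y_{ij}$ of degree two in Gaussian variables satisfies $\bE Y_{ij}^4\le81(\bE Y_{ij}^2)^2$, by hypercontractivity
\cite[Theorem~5.10]{Janson}. So \eqref{eq:n2} applies to (F4) with $B=16\tau$ and $D=CnK$. Since $\delta\ge\kappa$, we obtain
\begin{equation}\label{eq:relax}
2|\langle\Xi,T-P_*\rangle|\le C\sqrt{\kappa\big(\|T-P_*\|_F^2+\delta\big)}+C\kappa\le\tfrac12\|T-P_*\|_F^2+C\sqrt{\kappa\delta}.
\end{equation}

The computed $T$ satisfies $\|A-T\|_F^2\le\|A-\bar P\|_F^2+1$. Expand both sides around $P_*$, and apply \eqref{eq:relax} to $T$ and to $\bar P$. This gives
\[
\|T-P_*\|_F^2\le3\|\bar P-P_*\|_F^2+C\sqrt{\kappa\delta}+2\le C\sqrt{\kappa\delta},
\]
with constants that do not depend on $C_4$. Since $P_*$ has rank at most $R$, we have $\|Q'-T\|_F\le\|P_*-T\|_F$. Hence
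$\|Q'-P_*\|_F^2\le4\|T-P_*\|_F^2\le C\sqrt{\kappa\delta}$. This is at most $\delta/2$ when $C_4$ is large enough. \qed

\subsection{Supplementary statements and their proofs}\label{sec:supp}

We use Warren's theorem \cite{Warren}: if $L\ge p$, then $L$ real polynomials of degree at most $\nu$ in $p$ variables take at most
$(4e\nu L/p)^p$ sign patterns in $\{-1,1\}^L$.

\begin{lem}\label{lem:rad}
Let $\cF\subset\RR^N$ be a union of $M$ images of polynomial maps of degree at most four on $\RR^p$, where $p\ge1$ and $p+\ln M\le D$.
Let $\varepsilon$ be a vector of independent uniform signs, and let $\Lambda=\sup_{y\in\cF}|\varepsilon^Ty|/\|y\|$.
Then $\EE\exp(c_0\Lambda^2)\le e^{D}$ for an absolute constant $c_0>0$.
\end{lem}

\noindent{\bf Proof.}
Consider one polynomial map $F$, and let $\Sigma$ be the set of unit vectors $F(\theta)/\|F(\theta)\|$.
Take $m\ge2$ points of $\Sigma$ with pairwise distances at least $r\le2$. A uniformly random hyperplane through the origin separates
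a given pair with probability at least $r/\pi$. By the union bound, there are $L=p+\lceil2\pi r^{-1}\ln m\rceil$ hyperplanes that
avoid the $m$ points and separate all pairs. The $L$ corresponding linear forms in $F(\theta)$ thus take at least $m$ sign patterns.
With $u=p^{-1}\ln m$, Warren's theorem gives $u\le\ln\big(16e(2+2\pi u/r)\big)$, and hence $u\le C\ln(4/r)$.

So $\Sigma$ has metric entropy at most $Cp\ln(4/r)$ at scale $r$, whatever the value of $N$.
The tail form of Dudley's entropy bound \cite[Theorem~8.1.6]{Vershynin} shows that $\sup_{y\in\Sigma}|\varepsilon^Ty|\le C(\sqrt p+\sqrt t)$
with probability at least $1-2e^{-t}$. A union bound over the $M$ maps gives $\PP\{\Lambda^2>C(D+t)\}\le2e^{-t}$ for all $t>0$.
Integrating this tail proves the lemma. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:noise}.}
Let $\cF'$ be either $\cF$ or $\{Y^2:Y\in\cF\}$. Both are unions of polynomial images of degree at most four. Define
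\[
\Psi=\sup_{Y\in\cF',\,\lambda\in\RR}\ \sum_{i<j}\big[\lambda\,\Xi_{ij}Y_{ij}-\lambda^2(A+P_*)_{ij}Y_{ij}^2\big].
\]
Let $A'$ be an independent copy of $A$, let $\EE'$ be expectation over $A'$, and put $E=A-A'$.
Then $\Xi=\EE'E$ and $A+P_*=\EE'(A+A')\ge\EE'E^2$ above the diagonal. Moving $\EE'$ outside the supremum and optimizing over $\lambda$, we get
\[
\Psi\le\tfrac14\,\EE'\Lambda^2,\qquad
\Lambda=\sup_{Y\in\cF'}\frac{|\sum_{i<j}E_{ij}Y_{ij}|}{(\sum_{i<j}E_{ij}^2Y_{ij}^2)^{1/2}} .
\]
Given $|E|$, the signs of the nonzero $E_{ij}$ are independent and uniform. The vectors $(|E_{ij}|Y_{ij})_{i<j}$ form a set to which Lemma~\ref{lem:rad} applies.
Jensen's inequality now gives $\EE\exp(4c_0\Psi)\le\EE\exp(c_0\Lambda^2)\le e^D$. Thus $\Psi\le7D/(4c_0)$ with probability at least $1-e^{-6D}$.

The same argument applies to the sum over $i>j$. On the diagonal, $\Xi_{ii}^2\le(A+P_*)_{ii}$, so each term
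$\lambda\Xi_{ii}Y_{ii}-\lambda^2(A+P_*)_{ii}Y_{ii}^2$ is at most $1/4$. Recall that $D\ge n$.
With probability at least $1-4e^{-6n}$, we therefore have, for both choices of $\cF'$,
\begin{equation}\label{eq:offset}
\lambda\langle\Xi,Y\rangle\le\lambda^2\langle A+P_*,Y^2\rangle+CD\qquad\text{for all }Y\in\cF',\ \lambda\in\RR .
\end{equation}
This inequality holds for every $Y$ at once, so it can be averaged over any law on $\cF'$. Averaging over $Y\in\cF$ and then optimizing $\lambda$ proves \eqref{eq:n1}.

Now assume the fourth moment condition, and average \eqref{eq:offset} for $Y^2$ with $\lambda=1/(2B^2)$. This gives
\[
\langle A-P_*,\bE Y^2\rangle\le\frac1{2B^2}\langle A+P_*,\bE Y^4\rangle+CB^2D\le\frac12\langle A+P_*,\bE Y^2\rangle+CB^2D .
\]
Hence $\langle A,\bE Y^2\rangle\le3\langle P_*,\bE Y^2\rangle+CB^2D$. Substituting this in \eqref{eq:n1} proves \eqref{eq:n2}. \qed

\begin{thebibliography}{99}\small

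\bibitem{Abbe} E.~Abbe. Community detection and stochastic block models: recent developments.
{\em J. Mach. Learn. Res.}, 18(177):1--86, 2018.

\bibitem{BKS} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. In {\em STOC}, 2014.

\bibitem{BTS} S.~Bhadra, M.~Tang and S.~Sengupta. A unified framework for community detection and model selection in blockmodels.
arXiv:2505.22459, 2025.

\bibitem{Chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding.
{\em Ann. Statist.}, 43:177--214, 2015.

\bibitem{DLGT} M.~Dreveton, E.~S. Liu, M.~Grossglauser and P.~Thiran. Optimal graph clustering without edge density signals.
arXiv:2510.21669, 2025.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19:175--220, 1999.

\bibitem{GLMZ} C.~Gao, Y.~Lu, Z.~Ma and H.~H. Zhou. Optimal estimation and completion of matrices with biclustering structures.
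arXiv:1512.00150, 2015.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality.
{\em Probab. Theory Related Fields}, 165:1025--1049, 2016.

\bibitem{Janson} S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KTV} O.~Klopp, A.~B. Tsybakov and N.~Verzelen. Oracle inequalities for network models and sparse graphon estimation.
{\em Ann. Statist.}, 45:316--354, 2017.

\bibitem{KTT} J.~Koo, M.~Tang and M.~W. Trosset. Popularity adjusted block models are generalized random dot product graphs.
arXiv:2109.04010, 2021.

\bibitem{LLV16} C.~M. Le, E.~Levina and R.~Vershynin. Optimization via low-rank approximation for community detection in networks.
{\em Ann. Statist.}, 44:373--400, 2016.

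\bibitem{LLV17} C.~M. Le, E.~Levina and R.~Vershynin. Concentration and regularization of random graphs.
{\em Random Structures Algorithms}, 51:538--561, 2017.

\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity.
In {\em COLT}, 2015.

\bibitem{LG} Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.

\bibitem{NRP} M.~Noroozi, R.~Rimal and M.~Pensky. Estimation and clustering in popularity adjusted stochastic block model.
arXiv:1902.00431, 2019.

\bibitem{NRP2} M.~Noroozi, M.~Pensky and R.~Rimal. Sparse popularity adjusted stochastic block model. arXiv:1910.01931, 2019.

\bibitem{Panchenko} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes.
{\em Ann. Probab.}, 31:2068--2081, 2003.

\bibitem{RSW} I.~Razenshteyn, Z.~Song and D.~P. Woodruff. Weighted low rank approximations with provable guarantees. In {\em STOC}, 2016.

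\bibitem{SC} S.~Sengupta and Y.~Chen. A block model for node popularity in networks with community structure.
{\em J. R. Stat. Soc. Ser. B}, 80:365--386, 2018.

\bibitem{Tropp} J.~A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In {\em SODA}, 2009.

\bibitem{Tsybakov} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Vershynin} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds.
{\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{Xu} J.~Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183, 2017.

\bibitem{YLLX} Q.~Yuan, B.~Liu, D.~Li and L.~Xue. Strongly consistent community detection in popularity adjusted block models.
arXiv:2506.07224, 2025.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications.
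arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
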